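\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\vxi}{\underline{\xi}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mV}{\mathbf{V}}
\newtheorem{thm}{Theorem}[section]

\begin{document}\sloppy

\title{Linear Network Coding for Multiple Groupcast Sessions: A Short Proof by Random Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit linear network coding over directed acyclic networks with $K$ sources and mincuts at most one, in which every destination wants $L<K$ messages. Das, Banerjee and Vishwanath showed that, over a large field and under constraints on the transfer functions, interference alignment gives each source a rate of $1/(L+d+1)$. Here $d<K-L$ bounds the number of extra messages a destination decodes to make the interference graph acyclic. We give a short proof that uses no graph structure: in each transmission, take a random solution of the linear alignment equations. Our constraints are equivalent to the original ones for acyclic interference graphs, and they remain sufficient when cycles are present. The same argument gives a randomized polynomial-time test for them.
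\end{abstract}

\section{Introduction}
Under \emph{linear network coding} (LNC), a network acts as a linear channel whose gains are polynomials in the coding coefficients \cite{KM}. For a single multicast session, random coefficients from a large field achieve capacity \cite{Ho}. With several sessions, unwanted messages reach the destinations too. Interference alignment \cite{CJ} limits the damage by confining them to a small subspace.

In this paper, we study groupcast sessions, where each destination wants $L$ of the $K$ messages. The main theorem of Das, Banerjee and Vishwanath \cite[Theorem III.3]{DBV} supposes that the \emph{interference graph} becomes acyclic once every destination agrees to decode at most $d$ extra messages. It states that a rate of $\frac{1}{L+d+1}$ per source is then achievable over a large field, under polynomial-time checkable constraints on the transfer functions.

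The proof in \cite{DBV} first treats $d=0$. It roots each tree of the graph, divides it into breadth-first levels, and builds precoders as products of transfer matrices and their inverses along paths. It then specializes the resulting determinants, avoiding zeros and poles. General $d$ is reduced to this case by adding dummy sources and artificial transfer functions. We show that the construction and the reduction can both be dropped. Within one transmission the alignment equations are linear, so a solution can simply be sampled.

\textbf{Related Work:} Alignment was applied to three unicast sessions in \cite{Das10}, and its feasibility there was characterized in \cite{Meng,Han}. Our model, the interference graph and the idea of decoding extra messages all come from \cite{DBV}, whose proof is the only earlier one we know. The tools we use are standard. Showing that a span grows by testing against an orthogonal vector is a device of Jaggi et al.\ \cite{Jaggi} and the basis of Haeupler's analysis of random LNC \cite{Haeupler}. For given precoders, Han, Wang and Shroff \cite[Proposition 1]{Han} turn a determinant condition on many transmissions into an independence condition on one. Our constraints are an analogue of theirs for the whole solution space of the alignment equations. A randomized rank test for wireless alignment appears in \cite{GBS}.

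\textbf{Main Results:} Theorem \ref{thm:main} achieves the rate $\frac{1}{L+d+1}$ over a large field, under one rank constraint per destination. Its proof handles every $d$ and every interference graph at once, and it quotes only the Schwartz--Zippel lemma. Theorem \ref{thm:same} confirms that nothing is lost: for acyclic graphs, our constraints are equivalent to those of \cite{DBV}. Checkability is asserted in \cite{DBV} without a procedure or a model of computation. We prove it by a randomized polynomial-time test, and also give a deterministic test that is polynomial when the number of coding variables is fixed. We claim no deterministic polynomial bound beyond that case.

Section \ref{sec:model} sets up the model and the constraints, Section \ref{sec:results} contains the proofs, and Section \ref{sec:conclusion} concludes.

\section{System Model and Preliminaries}\label{sec:model}
{\em Notation:} $\bF_q$ is the field with $q$ elements, and $p$ is its characteristic. Polynomials and rational functions in a vector of variables $\vxi$ form $\bF_q[\vxi]$ and $\bF_q(\vxi)$. The \emph{generic rank} of a polynomial matrix is its rank over $\bF_q(\vxi)$.

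\textbf{System Model:} A directed acyclic network has sources $S_1,\ldots,S_K$ with independent messages, and destinations $D_1,\ldots,D_M$. Each link carries one symbol of $\bF_q$ per transmission. Destination $D_i$ wants the messages of a set $\cA_i$ of $L$ sources. The mincut from $S_j$ to $D_i$ is at most one, with equality for $S_j\in\cA_i$.

The LNC coefficients $\vxi=(\xi_1,\ldots,\xi_s)$ may change between transmissions. If each $S_j$ sends $u_j$, then $D_i$ receives $\sum_j m_{ij}(\vxi)u_j$. The transfer function $m_{ij}\in\bF_p[\vxi]$ is the sum, over paths from $S_j$ to $D_i$, of the product of the coefficients on the path. It has degree at most one in each variable, and one pass through the network evaluates it at a given point. Let $\delta\geq1$ bound the total degrees of the $m_{ij}$. The interferers at $D_i$ form the set $\cB_i=\{S_j\notin\cA_i:m_{ij}\not\equiv0\}$, which is assumed nonempty.

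\textbf{Interference Graph:} Let $D_i$ also decode a set $\cE_i\subseteq\cB_i$ of extra sources. Put $\bar\cA_i=\cA_i\cup\cE_i$ and $\bar\cB_i=\cB_i\setminus\cE_i$. The bipartite graph $\bar\cH$ has nodes $S_1,\ldots,S_K,\cW_1,\ldots,\cW_M$ and edge set $\bar\cF=\{(S_j,\cW_i):S_j\in\bar\cB_i\}$. Throughout,
\[
d=\max_i|\cE_i|,\quad n=L+d+1,\quad \Delta=(|\bar\cF|+1)\delta+1.
\]
Keeping one edge at each $\cW_i$ leaves a disjoint union of stars. Since $|\cB_i|\leq K-L$, an acyclic $\bar\cH$ is therefore always available with $0\leq d<K-L$.

\textbf{Interference Alignment:} In \emph{precoding-based network alignment} (PBNA) at rate $1/n$, source $S_j$ spreads one symbol $z_j$ over $n$ transmissions using a vector $\mV_j\in\bF_q^n$. Destination $D_i$ receives $\sum_j\mM_{ij}\mV_jz_j$, where the diagonal matrix $\mM_{ij}$ lists the $n$ values of $m_{ij}$. The vectors $\mM_{ij}\mV_j$ with $S_j\in\bar\cB_i$ must lie on one line, and those with $S_j\in\bar\cA_i$ must be linearly independent modulo that line.

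Consider a single transmission, in which $S_j$ sends $v_jz_j$. We ask that all remaining interferers reach $D_i$ with a common gain $w_i$:
\begin{equation}\label{eq:align}
m_{ij}(\vxi)v_j-w_i=0,\qquad (S_j,\cW_i)\in\bar\cF.
\end{equation}
Write these equations as $\mQ(\vxi)\vx=0$, with unknowns $\vx=(v_1,\ldots,v_K,w_1,\ldots,w_M)^T$. If $\bar\cB_i$ is empty, $w_i$ is simply unconstrained. The \emph{gain vector} at $D_i$ is
\[
\vg_i=\big(w_i,\ (m_{ij}(\vxi)v_j)_{S_j\in\bar\cA_i}\big)^T=:\mG_i(\vxi)\vx,
\]
and its length is $n_i=|\bar\cA_i|+1\leq n$. The constraint on the transfer functions is that alignment forces no constant linear relation among these gains:
\begin{quote}
$(C_i)$ For every nonzero $\vc\in\bF_q^{n_i}$, appending the row $\vc^T\mG_i$ to $\mQ$ increases the generic rank.
\end{quote}

This constraint depends on $q$ only through $p$. Indeed, the kernel of $\mQ$ has a basis with entries in $\bF_p[\vxi]$. A nonzero $\vc$ violates $(C_i)$ exactly when $\vc^T\mG_i\vb\equiv0$ for each basis vector $\vb$, and this is a linear system in $\vc$ with coefficients in $\bF_p$.

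\textbf{Rank under Substitution:} The Schwartz--Zippel lemma \cite{Schwartz,Zippel} says that, for nonempty $\Gamma\subseteq\bF_q$, a nonzero polynomial of total degree $D$ vanishes on at most a fraction $D/|\Gamma|$ of $\Gamma^s$. Apply it to a largest nonzero minor of $\mQ$, with or without an appended row $\vc^T\mG_i$. Such a minor has degree at most $\Delta-1$, so both matrices have the following property:
\begin{quote}
$(R)$ The rank at a point never exceeds the generic rank, and it is smaller on at most a fraction $(\Delta-1)/|\Gamma|$ of $\Gamma^s$.
\end{quote}
We take $\Gamma=\bF_q$ unless stated otherwise.

\section{Results for Achievable Rates}\label{sec:results}
We begin with the achievability result, which holds for any choice of the sets $\cE_i$.

\begin{thm}\label{thm:main}
(a) If $(C_1),\ldots,(C_M)$ hold and $q>Mn\Delta$, then PBNA achieves a rate of $\frac{1}{L+d+1}$ per source in $L+d+1$ transmissions.

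(b) If $q\geq3n\Delta$, a randomized test decides each $(C_i)$ with error probability at most $n\Delta/q\leq1/3$. It uses at most $n(|\bar\cF|+n)$ evaluations of transfer functions and $O(n(|\bar\cF|+n)^3)$ further field operations.
\end{thm}
\begin{proof}
(a) Independently in each of the $n$ transmissions, draw $\vxi$ uniformly from $\bF_q^s$, and then draw $\vx$ uniformly from $\ker\mQ(\vxi)$. Let $S_j$ send $v_jz_j$. By \eqref{eq:align}, $D_i$ receives
\[
w_i\Big(\sum_{S_j\in\bar\cB_i}z_j\Big)+\sum_{S_j\in\bar\cA_i}m_{ij}(\vxi)v_j\,z_j.
\]
This is a linear equation with coefficient vector $\vg_i$. Its $n_i$ unknowns, the bracketed sum and the messages of $\bar\cA_i$, are the same in every transmission. So PBNA succeeds at $D_i$ if the $n$ gain vectors span $\bF_q^{n_i}$.

Fix $\vc\neq0$. By $(C_i)$ and $(R)$, except with probability at most $(\Delta-1)/q$, the row $\vc^T\mG_i$ still increases the rank of $\mQ$ at the drawn point $\vxi$. It is then a nonzero linear functional on $\ker\mQ(\vxi)$, so it vanishes at $\vx$ with probability $1/q$. Hence
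\begin{equation}\label{eq:key}
\Pr[\vc^T\vg_i=0]\leq\Delta/q.
\end{equation}
As long as the gain vectors drawn so far do not span, some $\vc\neq0$ is orthogonal to all of them. By \eqref{eq:key}, the next one enlarges their span except with probability at most $\Delta/q$. Since $n_i\leq n$, the $n$ vectors fail to span with probability at most $n\Delta/q$. As $Mn\Delta/q<1$, some outcome serves all destinations.

(b) Make the same $n$ draws, and accept if the gain vectors at $D_i$ span. We have just bounded the error when $(C_i)$ holds. Suppose instead that $\vc$ violates it. At every point where $\mQ$ has its generic rank, $(R)$ puts $\vc^T\mG_i$ in the row space of $\mQ$, and so $\vc^T\vg_i=0$. Acceptance thus requires the rank of $\mQ$ to drop in some draw, which has probability at most $n\Delta/q$.

Each draw involves at most $|\bar\cF|+n$ transfer functions, and at most $2|\bar\cF|+n$ coordinates of $\vx$ occur in $\mQ\vx$ or $\mG_i\vx$. One Gaussian elimination per draw, and one for the final rank, give the stated cost.
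\end{proof}

The test can also be run without randomness. Fix $\Gamma$ of size $\Delta$, and keep the points of $\Gamma^s$ where the rank of $\mQ$ is largest. By $(R)$, this is the generic rank. If $(C_i)$ holds, $(R)$ gives for each $\vc\neq0$ a kept point at which $\vc^T\mG_i$ is nonzero on $\ker\mQ$. A violating $\vc$ has no such point. So $(C_i)$ holds exactly when the spaces $\mG_i(\vxi)\ker\mQ(\vxi)$ at the kept points together span $\bF_q^{n_i}$. Checking this takes $O(\Delta^s)$ eliminations, which for fixed $s$ is polynomial in $L$, $d$, $|\bar\cF|$ and $\delta$.

Achievability and checkability are now proved. We next confirm that they cover the same networks as \cite{DBV}. Trees enter here only because the constraints of \cite{DBV} are phrased in terms of them.

Those constraints are as follows, for acyclic $\bar\cH$. In transmission $k$, take fresh variables $\vxi^{(k)}$, give a root of each tree a free variable, and solve \eqref{eq:align} edge by edge away from the roots. (An isolated $\cW_i$ gets its free value from a dummy interferer.) This gives a symbolic solution $\vx^{(k)}$. Row $k$ of an $n\times n$ matrix $\mR_i$ lists the entries of $\mG_i(\vxi^{(k)})\vx^{(k)}$, followed by $n-n_i$ freely assignable entries from dummy sources. The requirement in \cite{DBV} is that $\det\mR_i\not\equiv0$ for each $i$.

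\begin{thm}\label{thm:same}
If $\bar\cH$ has no cycles, then $(C_i)$ holds if and only if $\det\mR_i\not\equiv0$.
\end{thm}
\begin{proof}
If $\vc$ violates $(C_i)$, then $\vc^T\mG_i$ is a combination of the rows of $\mQ$ over $\bF_q(\vxi)$. Thus $\vc^T\mG_i(\vxi^{(k)})\vx^{(k)}=0$ for every $k$, and the first $n_i$ columns of $\mR_i$ are dependent.

Conversely, assume $(C_i)$. Neither condition changes under field extension, so let $q>2n\Delta$. In the $n$ random draws above, some $m_{\ell j}$ with $(S_j,\cW_\ell)\in\bar\cF$ vanishes with probability at most $n\Delta/q$. Hence there is an outcome in which none vanishes and the gain vectors at $D_i$ span. Each drawn $\vx$ is then determined by its root values, so it is a specialization of $\vx^{(k)}$. The first $n_i$ columns of $\mR_i$ take independent values there, and the dummy columns can complete them to a basis.
\end{proof}

Thus Theorem \ref{thm:main} contains \cite[Theorem III.3]{DBV}, and its case $d=0$ contains \cite[Theorem III.1]{DBV}. For achievability, only the first paragraph of the last proof is needed to see this.

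Theorem \ref{thm:main} also applies to some graphs with cycles. Let $S_1,S_2$ be mixed on one link that feeds $D_1$ and $D_2$, so that $m_{ij}=\beta_i\alpha_j$ for $i,j\in\{1,2\}$. Add direct links from $S_1$ to $D_3$, from $S_2$ to $D_4$, and from $S_3$ to all four destinations. Take $\cA_1=\cA_2=\{S_3\}$, $\cA_3=\{S_1\}$ and $\cA_4=\{S_2\}$. The cycle $S_1\cW_1S_2\cW_2$ forces $d\geq1$ in \cite{DBV}, which therefore guarantees a rate of at most $\frac13$.

With $d=0$, however, both $(v_1,v_2,v_3)=(\alpha_2,\alpha_1,0)$ and $(0,0,1)$ extend to solutions of \eqref{eq:align}. At every destination, their gain vectors are nonzero multiples of the two unit vectors. So every $(C_i)$ holds, and rate $\frac12$ is achievable. The cycle is harmless because the alternating product of transfer functions around it is constant, an effect known for three unicasts \cite[Theorem 1]{Meng}.

If we choose the transmissions one at a time, the field size no longer depends on the interior of the network.

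\begin{thm}\label{thm:field}
If $(C_1),\ldots,(C_M)$ hold, the conclusion of Theorem \ref{thm:main}(a) holds for every $q>KM$.
\end{thm}
\begin{proof}
Before each transmission, consider the destinations whose gain vectors do not yet span. For each, choose $\vc_i\neq0$ orthogonal to those vectors, and a largest nonzero minor of $\mQ$ with $\vc_i^T\mG_i$ appended. Only $K$ columns involve $\vxi$, so the product of these minors has degree at most $KM<q$ in each variable. It is therefore nonzero at some $\vxi\in\bF_q^s$. At that point each $\vc_i^T\mG_i$ vanishes on a fraction $1/q$ of $\ker\mQ(\vxi)$. Since $M<q$, one $\vx$ enlarges all the unfinished spans at once, and $n$ such steps suffice.
\end{proof}

Our theorems, like \cite[Theorem III.3]{DBV}, take the sets $\cE_i$ as given. Finding the least $d$ that makes $\bar\cH$ acyclic is a separate problem, which \cite{DBV} expresses as finding a largest common independent set of two matroids. Edmonds' algorithm \cite{Edmonds} finds such a set in polynomial time. The greedy method of \cite[Theorem III.4]{DBV}, which we do not use, can miss it. For example, take a component with $\cB_1=\{S_1,S_2,S_3,S_4\}$, $\cB_2=\{S_1,S_2\}$ and $\cB_3=\{S_2,S_3,S_4\}$. Deleting $(S_3,\cW_1)$, $(S_1,\cW_2)$ and $(S_4,\cW_3)$ leaves a spanning tree, so $d=1$ is feasible. If the greedy method first deletes $(S_1,\cW_1)$, both edges at $\cW_2$ become bridges, and with $d=1$ it makes only two of the three required deletions.

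\section{Conclusion}\label{sec:conclusion}
Over a large field and under the constraints $(C_i)$, the rate $\frac{1}{L+d+1}$ follows from one estimate: a random aligned transmission is very likely to give each unfinished destination a new equation. The same estimate tests the constraints, and it needs neither explicit precoders nor an acyclic interference graph. Questions we leave open include a deterministic test that is polynomial in the size of the network, and a description of $(C_i)$ in terms of cuts.

\begin{thebibliography}{99}
\bibitem{KM} R.~Koetter and M.~M\'edard, ``An algebraic approach to network coding,'' \emph{IEEE/ACM Trans. Netw.}, vol.~11, no.~5, pp.~782--795, 2003.
\bibitem{Ho} T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4413--4430, 2006.
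\bibitem{CJ} V.~R. Cadambe and S.~A. Jafar, ``Interference alignment and degrees of freedom of the $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, pp.~3425--3441, 2008.
\bibitem{DBV} A.~K. Das, S.~Banerjee, and S.~Vishwanath, ``Linear network coding for multiple groupcast sessions: An interference alignment approach,'' arXiv:1402.0648, 2014.
\bibitem{Das10} A.~Das, S.~Vishwanath, S.~Jafar, and A.~Markopoulou, ``Network coding for multiple unicasts: An interference alignment approach,'' arXiv:1008.0235, 2010.
\bibitem{Meng} C.~Meng, A.~Ramakrishnan, A.~Markopoulou, and S.~A. Jafar, ``On the feasibility of precoding-based network alignment for three unicast sessions,'' arXiv:1202.3405, 2012.
\bibitem{Han} J.~Han, C.-C. Wang, and N.~B. Shroff, ``Graph-theoretic characterization of the feasibility of the precoding-based 3-unicast interference alignment scheme,'' arXiv:1305.0503, 2013.
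\bibitem{Jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, pp.~1973--1982, 2005.
\bibitem{Haeupler} B.~Haeupler, ``Analyzing network coding gossip made easy,'' arXiv:1010.0558, 2010.
\bibitem{GBS} \'O.~Gonz\'alez, C.~Beltr\'an, and I.~Santamar\'ia, ``A feasibility test for linear interference alignment in MIMO channels with constant coefficients,'' arXiv:1202.0186, 2012.
\bibitem{Schwartz} J.~T. Schwartz, ``Fast probabilistic algorithms for verification of polynomial identities,'' \emph{J. ACM}, vol.~27, no.~4, pp.~701--717, 1980.
\bibitem{Zippel} R.~Zippel, ``Probabilistic algorithms for sparse polynomials,'' in \emph{Proc. EUROSAM}, 1979, pp.~216--226.
\bibitem{Edmonds} J.~Edmonds, ``Matroid intersection,'' \emph{Ann. Discrete Math.}, vol.~4, pp.~39--49, 1979.
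\end{thebibliography}
\end{document}
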